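# A Stochastic Broyden-Like Method and the Sample Complexity of Nonlinear Equations without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ nonlinear equations in $n$ unknowns whose values are observed with unbiased noise of finite variance. We propose a Broyden-like method that converges globally whenever the Newton path from the initial point is regular. This covers continuously differentiable mappings whose Jacobian is nonsingular on a bounded level set. No monotonicity or sign condition is required. Given bounds on the quantities below, the method attains accuracy $\epsilon$ after
$$(1+\ell/r)(n+\nu^2/r^2)+\sigma^2/\epsilon^2$$
observations, up to logarithmic factors. Here $\ell$ bounds the speed of the path, and $r$ is a radius of near linearity. For noise with covariance $\Sigma$, $\nu$ is the largest nuclear norm of $F'(x)^{-1}\Sigma^{1/2}$ on the path, and $\sigma$ is its Frobenius norm at the solution. For large $n$, we prove lower bounds for arbitrary randomized methods under Gaussian noise. They match up to logarithmic factors for every covariance when $\ell=r$, and for the class of long regular paths as long as the first term is subexponential in $n$.

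**Key words:** Broyden's update, stochastic root finding, global convergence, sample complexity, lower bound

**AMS subject classification:** 65H10, 62L20, 65Y20

## 1. Introduction

Let $F$ map $R^n$ into itself. We wish to solve
$$F(x)=0 \tag{1.1}$$
when a request for the value at $x$ returns only $\tilde F(x)=F(x)+\xi$, where the error $\xi$ has conditional mean zero given the past. Each request is called an observation.

For exact values, Griewank [9] and Li and Fukushima [11] showed that Broyden's method [4] can be globalized without derivatives. The result of [11] needs only a bounded level set on which the Jacobian is nonsingular and Lipschitz continuous. Its proof never shows that the Broyden matrices approach the Jacobian. It shows that they are accurate, on average, along the directions actually used. The line search and the estimates in [11] depend on exact values, and the classical analysis of inexact Broyden updates [5] is local.

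For noisy values, the standard method is that of Robbins and Monro [17]. Its multivariate theory [3, 13, 16] needs a sign condition such as $F(x)^T(x-x^*)>0$, or a Lyapunov function for the flow of $-F$. Such a condition can be destroyed by exchanging two equations. Ruppert [18] removed it by estimating the Jacobian with differences, and Jacobian estimates also underlie [19, 21]. Those results are asymptotic. They do not determine how many observations must be spent before the asymptotic rate sets in.

Global complexity bounds are known for exact values of monotone mappings [10] and for exact Jacobians [22]. The lower bound closest to ours is due to Dereziński, Epperly and Meyer [6], who showed that an orthogonal linear system requires $\Omega(n)$ exact products when the transpose is unavailable. We know of no matching finite-sample bounds for noisy equations without a sign condition.

This paper provides such bounds. Suppose, for example, that $\|F'(x)^{-1}\|\le1/\mu$, that $F'$ has Lipschitz constant $L$, and that the noise has covariance $\Sigma$. Up to logarithmic factors, our method finds the solution $x^*$ within $\epsilon$ from
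$$\Big(1+\frac{L\|F(x_0)\|}{\mu^2}\Big)\Big(n+\frac{L^2(\operatorname{tr}\Sigma^{1/2})^2}{\mu^4}\Big)+\frac{\|F'(x^*)^{-1}\Sigma^{1/2}\|_F^2}{\epsilon^2} \tag{1.2}$$
observations. The last term is the classical statistical cost, which remains even if the Jacobian is known. In the first term, the cost of a step can be smaller than that of a difference Jacobian by a factor of order $n^2$. The method uses a few scalar bounds and does not know $\Sigma$. We also show that the quantity $(\operatorname{tr}\Sigma^{1/2})^2$ is unavoidable for every $\Sigma$, up to a factor $\log^2n$.

The method rests on one property of Broyden's update. Applied along null vectors of an $n\times(n+1)$ matrix that starts from zero, the update averages out noise by itself, without damping or a gain sequence.

Section 2 presents the method and proves its global convergence and complexity. Section 3 treats possibly discontinuous equations that satisfy a sign condition after an unknown linear transformation. Section 4 proves the lower bounds.

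Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_*$ is the sum of the singular values. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 2. Stochastic Broyden-Like Method

We begin with an example showing why we avoid estimating the Jacobian.

**Example.** Let $F(x)=A(x-x^*)$ on a unit ball, with $A$ orthogonal. Suppose the noise is Gaussian and confined to one unknown direction, where it has variance $s^2$. Form central differences with unit steps from the center, averaging each over $q$ pairs. This uses $N=2nq$ observations. The error matrix has rank one, and its expected squared spectral norm is $ns^2/(2q)=n^2s^2/N$. A useful difference Jacobian thus costs on the order of $n+n^2s^2$ observations. The procedure below finds a useful Newton step with $O(n+s^2)$.

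**Procedure 1 (Null Vector Broyden Iteration):**
Let an integer $m\ge1$ be given, and let $B_0=0\in R^{n\times(n+1)}$. For $k=0,\ldots,m-1$, choose a unit vector $z_k=(u_k,\lambda_k)\in R^n\times R$ at distance at most $1/m$ from $\ker B_k$. Obtain a response $y_k\in R^n$ and put
$$B_{k+1}=B_k+(y_k-B_kz_k)z_k^T. \tag{2.1}$$
Return $d=\sum_k\lambda_ku_k/\sum_k\lambda_k^2$, or $d=0$ if the denominator vanishes.

The kernel is always nontrivial, so no safeguard against singularity is needed. A null vector can be maintained in $O(n^2)$ operations per update with a QR factorization of $B_k^T$. The tolerance $1/m$ will be used only in Section 3.

The next procedure improves an approximate solution $c$ of $F(x)=(1-t)F(x_0)$ whose error is at most $\rho$. The numbers $r,\ell,\nu,\sigma$ are those of Assumption A below, and $C_1$ is the absolute constant of Lemma 2.2. Each occurrence of $\tilde F$ is a new observation.

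**Procedure 2 (Correction Step):**
Let $c,t,\rho$ be given. Put $\sigma_t=\nu$ for $t<1$ and $\sigma_1=\sigma$. Let $b$ be the average of $q=1+\lceil2^{14}\sigma_t^2/\rho^2\rceil$ values of $\tilde F(c)-(1-t)\tilde F(x_0)$. Run Procedure 1 with $m=\lceil C_1(n+\nu^2/r^2)\rceil$ and
$$y_k=\frac{\tilde F(c+ru_k)-\tilde F(c-ru_k)}{2r}-\frac{\lambda_kb}{2\rho}. \tag{2.2}$$
Return $c-2\rho d$.

**Algorithm 1 (Stochastic Broyden-Like Method):**

**Step 0.** Choose $x_0$, $\epsilon\in(0,r]$ and $\alpha\in(0,1)$. Put $K=\lceil2\ell/r\rceil$, $T=K+\lceil\log_2(r/\epsilon)\rceil$ and $j=1$.

**Step 1.** Put $t_j=\min\{j/K,1\}$ and $\rho_j=r\min\{1,2^{K-j}\}$.

**Step 2.** Put $\alpha_j=\alpha/(2(T+1-j)^2)$. Generate $R_j=\lceil8\ln(1/\alpha_j)\rceil$ candidates by repeating Procedure 2 with $(c,t,\rho)=(x_{j-1},t_j,\rho_j)$.

**Step 3.** Let $x_j$ be a candidate that lies within $\rho_j/3$ of more than half of the candidates. If there is none, take any candidate.

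**Step 4.** If $j=T$, return $x_T$. Otherwise increase $j$ by one and go to Step 1.

Step 3 is the confidence amplification device of Nemirovsky and Yudin [14]. The analysis starts from a deterministic inequality, which plays the role that Lemma 2.6 plays in [11].

**Lemma 2.1** *Let the responses in Procedure 1 be arbitrary, and let $Y=[y_0,\ldots,y_{m-1}]$. For all $P\in R^{n\times n}$ and $M\in R^{n\times(n+1)}$,*
$$\sum_{k=0}^{m-1}(Py_k)^TMz_k\le2\|M\|\,\|PY\|_*. \tag{2.3}$$

**Proof** Since $B_{k+1}=B_k(I-z_kz_k^T)+y_kz_k^T$, we have
$$B_{k+1}B_{k+1}^T=B_k(I-z_kz_k^T)B_k^T+y_ky_k^T\preceq B_kB_k^T+y_ky_k^T.$$
Hence $B_kB_k^T\preceq YY^T$ for all $k\le m$, and each singular value of $PB_k$ is at most the corresponding singular value of $PY$. Summing (2.1) gives
$$\sum_k(Py_k)^TMz_k=\langle PB_m,M\rangle+\sum_k(PB_kz_k)^TMz_k.$$
The first term on the right is at most $\|M\|\,\|PY\|_*$. So is the second, because $\|PB_kz_k\|\le\|PB_k\|/m\le\|PY\|_*/m$. □

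The argument resembles the proof of the perceptron bound [15] and the cancellation used in defensive forecasting [20]. The right-hand side has the form of the full-matrix AdaGrad bound [8]. What matters here is that one run satisfies (2.3) for every $P$. The analysis may therefore take $P$ to be the unknown inverse Jacobian.

**Lemma 2.2** *There is an absolute constant $C_1$ with the following property. Fix $\kappa\ge1$, a vector $d^*$ with $\|d^*\|\le1$, and matrices $P,W$ with $\|W\|_F\le1$. Put $w_k=u_k-\lambda_kd^*$. Suppose that*
$$Py_k=v_k+e_k+W\zeta_k,$$
*where $v_k,e_k$ are determined before the $k$th response and satisfy*
$$v_k^Tw_k\ge\|w_k\|^2,\qquad\|v_k\|\le\kappa\|w_k\|,\qquad\|e_k\|\le1/200.$$
*Suppose also that, conditionally on the past, $EW\zeta_k=0$ and $E\|\zeta_k\|^2\le\bar\nu^2$. If $m\ge C_1(n\kappa^2+\bar\nu^2)$, then $\|d-d^*\|\le1/16$ with probability at least $7/8$.*

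**Proof** Let $S=m^{-1}\sum_k\|w_k\|^2$, $\omega=(ES)^{1/2}$ and $\delta=1/200$. Apply Lemma 2.1 with $M=[I,-d^*]$, so that $Mz_k=w_k$ and $\|M\|\le\sqrt2$. The left-hand side of (2.3) has expectation at least $m(\omega^2-\delta\omega)$.

For a matrix $X$ with $n$ rows, $\|X\|_*\le\sqrt n\|X\|_F$ and $\|WX\|_*\le\|W\|_F\|X\|_F$. Therefore
$$E\|PY\|_*\le\sqrt{nm}\,(\kappa\omega+\delta)+\bar\nu\sqrt m,$$
and so
$$\omega^2\le\delta\omega+3\sqrt{n/m}\,(\kappa\omega+\delta)+3\bar\nu/\sqrt m.$$
Choose $C_1$ so that $3\kappa\sqrt{n/m}\le\delta$ and $\bar\nu/\sqrt m\le10^{-6}$. Using $2\delta\omega\le\omega^2/2+2\delta^2$, we obtain
$$\omega^2\le6\delta^2+6\cdot10^{-6}\le1/6400.$$

By Markov's inequality, $S\le1/800$ with probability at least $7/8$. Moreover, $1=\lambda_k^2+\|u_k\|^2\le3\lambda_k^2+2\|w_k\|^2$. On this event the Cauchy–Schwarz inequality gives
$$\|d-d^*\|^2=\Big\|\frac{\sum_k\lambda_kw_k}{\sum_k\lambda_k^2}\Big\|^2\le\frac{\sum_k\|w_k\|^2}{\sum_k\lambda_k^2}\le\frac{3S}{1-2S}\le\frac1{256}.\qquad\square$$

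Our assumption concerns the Newton path (see [7]). It is unchanged when the equations are multiplied by a nonsingular matrix.

**Assumption A** There are numbers $r,\ell>0$ and $\nu\ge\sigma\ge0$, a curve $x(t)$, and matrices $P_t,W_t$ with $\|W_t\|_F\le1$, such that the following hold for $t\in[0,1]$.

(i) The curve has Lipschitz constant $\ell$, $x(0)=x_0$, and $F(x(t))=(1-t)F(x_0)$. We write $x^*=x(1)$.

(ii) Whenever $\|x-x(t)\|\le2r$,
$$\|P_t(F(x)-F(x(t)))-(x-x(t))\|\le\|x-x(t)\|/400. \tag{2.4}$$

(iii) The error of an observation at $x_0$, or within $2r$ of $x(t)$, satisfies $P_t\xi=W_t\zeta$ for a random vector $\zeta$ with $E\|\zeta\|^2\le\nu^2$. Within $2r$ of $x^*$ it also satisfies $E\|P_1\xi\|^2\le\sigma^2$. Both expectations are conditional on the past.

Condition (iii) requires only bounded variance. Indeed, if $E\|P_t\xi\|^2\le V$, we may take $W_t=I/\sqrt n$ and $\nu^2=nV$. If the conditional covariance is bounded by a fixed matrix $\Sigma$, we may take
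$$\nu=\sup_t\|P_t\Sigma^{1/2}\|_*,\qquad\sigma=\|P_1\Sigma^{1/2}\|_F. \tag{2.5}$$
To see this, put $\Gamma=P_t\Sigma P_t^T$, $W_t=\Gamma^{1/4}/(\operatorname{tr}\Gamma^{1/2})^{1/2}$ and $\zeta=W_t^+P_t\xi$, where $+$ denotes the pseudoinverse and $W_t=0$ if $\Gamma=0$. Then $E\|\zeta\|^2\le(\operatorname{tr}\Gamma^{1/2})^2$.

Conditions (i) and (ii) are weaker than the assumptions of [11]. Suppose $F$ is continuously differentiable, the level set $\{x:\|F(x)\|\le\|F(x_0)\|\}$ is bounded, and $F'$ is nonsingular there. The inverse function theorem gives a curve with $\dot x=-F'(x)^{-1}F(x_0)$. It stays in this compact set and hence continues to $t=1$. With $P_t=F'(x(t))^{-1}$, uniform continuity gives (2.4) for small $r$. In the setting of (1.2) we may take $\ell=\|F(x_0)\|/\mu$ and $r=\mu/(400L)$, and (2.5) gives $\nu\le\operatorname{tr}\Sigma^{1/2}/\mu$.

**Lemma 2.3** *Let Assumption A hold and let $\|c-x(t)\|\le\rho\le r$. With conditional probability at least $3/4$, Procedure 2 returns a point within $\rho/6$ of $x(t)$.*

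**Proof** The errors are martingale differences, so the noise in $P_tb$ has second moment at most $2\sigma_t^2/q$. By Chebyshev's inequality and (2.4),
$$\|P_tb-(c-x(t))\|\le\rho/32+\rho/400 \tag{2.6}$$
with probability at least $7/8$. Condition on such a $b$, and put $d^*=P_tb/(2\rho)$. Then $\|d^*\|\le1$.

The points $c\pm ru_k$ lie within $2r$ of $x(t)$. Applying (2.4) to both points in (2.2) gives
$$P_ty_k=(u_k-\lambda_kd^*)+e_k+W_t\zeta_k,\qquad\|e_k\|\le1/200,\quad E\|\zeta_k\|^2\le\nu^2/r^2.$$
Lemma 2.2 applies with $\kappa=1$. Thus, with total probability at least $(7/8)^2>3/4$,
$$\|c-2\rho d-x(t)\|\le\rho\Big(\frac1{32}+\frac1{400}+\frac18\Big)<\frac\rho6.\qquad\square$$

**Theorem 2.1** *Let Assumption A hold. With probability at least $1-\alpha$, Algorithm 1 returns a point within $\epsilon$ of $x^*$. The number of observations is*
$$O\Big(T\Big(n+\frac{\nu^2}{r^2}\Big)\log\frac{2T}\alpha+\frac{\sigma^2}{\epsilon^2}\log\frac2\alpha\Big),\qquad T=\Big\lceil\frac{2\ell}r\Big\rceil+\Big\lceil\log_2\frac r\epsilon\Big\rceil. \tag{2.7}$$

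**Proof** Suppose that
$$\|x_{j-1}-x(t_j)\|\le\rho_j. \tag{2.8}$$
This holds for $j=1$, since $\ell/K\le r/2$. By Lemma 2.3 and the Azuma–Hoeffding inequality, more than half of the candidates lie within $\rho_j/6$ of $x(t_j)$, except with probability $e^{-R_j/8}\le\alpha_j$. In that case each of these candidates passes the test in Step 3, and any candidate that passes is within $\rho_j/3$ of one of them. Hence $\|x_j-x(t_j)\|\le\rho_j/2$.

This implies (2.8) for $j+1$. For $j<K$ the target moves by at most $r/2$, and for $j\ge K$ it stays fixed while $\rho_{j+1}=\rho_j/2$. Since $\sum_j\alpha_j\le\alpha$ and $\rho_T\le\epsilon$, the first assertion follows.

Iteration $j$ uses $2R_j(m+q)$ observations. The terms containing $m$, and those containing $q$ for $j<K$, are covered by the first term of (2.7). For $j=T-i\ge K$ we have $\rho_j\ge2^{i-1}\epsilon$. Apart from rounding, the remaining terms are therefore at most a constant times
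$$\frac{\sigma^2}{\epsilon^2}\sum_{i\ge0}4^{-i}\log\frac{2(i+1)^2}\alpha=O\Big(\frac{\sigma^2}{\epsilon^2}\log\frac2\alpha\Big).\qquad\square$$

Convergence itself requires no knowledge of the constants.

**Corollary 2.1** *Let $F$ be continuously differentiable, with $F'$ nonsingular on the bounded set $\{x:\|F(x)\|\le\|F(x_0)\|\}$. Let the conditional second moment of the noise be bounded on bounded sets. For $i=2,3,\ldots$, run Algorithm 1 from $x_0$ with $\ell=\nu=\sigma=i$, $r=1/i$, $\epsilon=2^{-i}$ and $\alpha=i^{-2}$. Almost surely the outputs converge to a solution of (1.1). Their errors are $O(N^{-1/2}\log^{3/2}N)$, where $N$ is the total number of observations so far and the constant depends on the problem and the sample path.*

**Proof** Assumption A holds with these parameters for all large $i$. By Theorem 2.1 and the Borel–Cantelli lemma, the $i$th error is eventually at most $2^{-i}$. After the $i$th run, $4^i\le N=O(i^34^i)$ for fixed $n$. □

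## 3. Equations with a Hidden Sign Condition

Section 3 of [11] considers positive definite Jacobians. Lemma 2.1 allows us to use such a property when it holds only after an unknown recombination of the equations. No path has to be followed, and $F$ may be discontinuous away from the solution.

**Assumption B** There are a point $x^*$, matrices $P,W$ with $P$ nonsingular and $\|W\|_F\le1$, and numbers $\kappa\ge1$, $\nu\ge0$ such that, for all $x$,
$$(x-x^*)^TPF(x)\ge\|x-x^*\|^2,\qquad\|PF(x)\|\le\kappa\|x-x^*\|.$$
Every observation satisfies $P\xi=W\zeta$ with conditional second moment $E\|\zeta\|^2\le\nu^2$.

The Robbins–Monro method would need $P$ as its gain matrix. The following method does not use it.

**Procedure 3 (One-Point Correction Step):**
Let $c,\rho$ be given. Run Procedure 1 with $m=\lceil C_1(n\kappa^2+\nu^2/\rho^2)\rceil$, using the tolerance to ensure $\lambda_k\ne0$, and with
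$$y_k=(\lambda_k/\rho)\,\tilde F(c+\rho u_k/\lambda_k).$$
Return $c+\rho d$.

**Algorithm 2 (One-Point Broyden-Like Method):**
Choose $\rho_0\ge\|x_0-x^*\|$, $\epsilon\in(0,\rho_0)$ and $\alpha\in(0,1)$. Put $T=\lceil\log_2(\rho_0/\epsilon)\rceil$. For $j=1,\ldots,T$, perform Steps 2 and 3 of Algorithm 1 with $\rho_j=2^{1-j}\rho_0$ and with Procedure 3 in place of Procedure 2. Return $x_T$.

**Theorem 3.1** *Let Assumption B hold. With probability at least $1-\alpha$, Algorithm 2 returns a point within $\epsilon$ of $x^*$. The number of observations is*
$$O\Big(n\kappa^2T\log\frac{2T}\alpha+\frac{\nu^2}{\epsilon^2}\log\frac2\alpha\Big).$$

**Proof** Suppose $\|c-x^*\|\le\rho$. Put $d^*=(x^*-c)/\rho$ and $p_k=c+\rho u_k/\lambda_k$. Then $w_k=\lambda_k(p_k-x^*)/\rho$. Lemma 2.2 applies with $v_k=\lambda_kPF(p_k)/\rho$, $e_k=0$ and $\bar\nu=\nu/\rho$. So Procedure 3 returns a point within $\rho/16$ of $x^*$ with probability at least $7/8$. The induction and the summation in the proof of Theorem 2.1 now give the assertions. □

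## 4. Lower Bounds

In this section, a method is any adaptive and possibly randomized rule with a fixed budget of observations. It solves a class of problems if, for each member, it returns a point within $\epsilon$ of $x^*$ with probability at least $2/3$. All errors are independent and Gaussian, with a covariance known to the method.

As in [6], we use a Haar distributed orthogonal matrix. Exact products leave the unexplored part of this matrix Haar distributed, but noisy products bias it. We control the bias by revealing a small number of exact products of our own choice.

We use two standard facts.

**(F1)** In the metric induced by the Frobenius norm, $SO(d)$ has Ricci curvature $(d-2)/4$. If a probability density $e^{-\phi}$ on it satisfies $\mathrm{Ric}+\mathrm{Hess}\,\phi\succeq1/\gamma$, then every 1-Lipschitz function $f$ satisfies $\operatorname{Var}f\le\gamma$ and $\Pr(f-Ef\ge t)\le e^{-t^2/(2\gamma)}$. See [2] and [1, Section 4.4 and Appendix F].

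**(F2)** The nonreal eigenvalues $e^{\pm i\varphi}$, $0<\varphi<\pi$, of a Haar matrix in $SO(k)$ have one-point density at most $k/\pi$ in $\varphi$. This follows from the explicit kernels in [12, Chapter 3].

**Lemma 4.1** *Let $k\ge2500$, $k/2\le d\le k$ and $\gamma=32/k$. Let $U\in SO(d)$ have density proportional to $\exp(\langle D,U\rangle/\gamma)$, where $\|D\|\le1$. Let $Z\in R^{d\times2}$ have both singular values in $[1/\sqrt2,1]$, and put $\beta=\|Z^TD\|_F$. Then*
$$E\|Z^TUu\|^2\le2\beta^2+2\gamma\qquad(\|u\|\le1). \tag{4.1}$$
*If $\beta^2\le\gamma$, then for each column $z$ of $Z$ and each fixed vector $v$,*
$$\Pr(\|U^Tz-v\|\le1/4)\le e^{-k/256}. \tag{4.2}$$

**Proof** Along a geodesic $Ue^{tX}$, the second derivative of $\langle D,U\rangle$ is $\langle D,UX^2\rangle$, which is at most $\|X\|_F^2$ in absolute value. Since $(d-2)/4\ge2/\gamma$, (F1) applies.

The derivative of the map $D\mapsto EU$ is the covariance operator of $U$ divided by $\gamma$. By (F1), this map is 1-Lipschitz in the Frobenius norm on the convex set $\|D\|\le1$. Let $\Pi$ be the orthogonal projector onto the range of $Z$. For the parameter $(I-\Pi)D$, the distribution is invariant under left multiplication by $I-2\Pi\in SO(d)$, so $\Pi EU=0$. For the parameter $D$ it follows that
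$$\|Z^TEU\|_F\le\|\Pi EU\|_F\le\|\Pi D\|_F\le\sqrt2\,\beta.$$
Each of the two entries of $Z^TUu$ has variance at most $\gamma$. This proves (4.1).

The event in (4.2) requires $v\ne0$ and $z^TUv/\|v\|\ge(1/2-1/16)^{1/2}>0.66$. The mean of this variable is at most $\sqrt{2\gamma}\le0.16$. Now apply (F1) with $t=1/2$. □

**Lemma 4.2** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2500$ and $s\ge0$, and let $U$ be Haar distributed on $SO(k)$. A method submits at most $N=c_0(k+s^2k^2)$ vectors $u$ with $\|u\|\le1$ and receives $Uu+sg$, with a new standard Gaussian vector $g$ each time. During the run it also makes at most $Q$ guesses, which receive no answer. The probability that some guess is within $1/4$ of $U^Te_1$ is at most $1/100+Qe^{-k/256}$, where $e_1$ is the first coordinate vector.*

**Proof** By conditioning on its internal randomness, we may assume that the method is deterministic. We introduce an observer who sees all answers and, in addition, some exact products, called disclosures.

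Let $\mathcal X$ be the orthogonal complement of the disclosed directions. Then $\mathcal Y=U\mathcal X$ is known to the observer. Write $\Pi_{\mathcal X},\Pi_{\mathcal Y}$ for the projectors, and put $\gamma=32/k$ and $a=\gamma/s^2$. We first treat the case $a\le2^{-19}$, in which $aN\le64c_0k$. Define
$$D=a\,\Pi_{\mathcal Y}\Big(\sum yu^T\Big)\Pi_{\mathcal X},\qquad Z=\Pi_{\mathcal Y}[e_1,e_2],\qquad\beta=\|Z^TD\|_F,\qquad\Lambda=2-\|Z\|_F^2,$$
where the sum runs over the queries $u$ and noisy answers $y$ so far.

Because $\|Uu\|$ does not depend on $U$, an answer multiplies the likelihood by a constant times $\exp(y^TUu/s^2)$. A disclosure conditions on one more column of $U$ in a suitable basis. By induction, the observer's conditional law of $U:\mathcal X\to\mathcal Y$ has density proportional to $\exp(\langle D,U\rangle/\gamma)$ on a copy of $SO(\dim\mathcal X)$.

After each answer, apply the following rules until neither is applicable.

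*Rule 1.* If $\beta^2>\gamma$, disclose $Up$ for a leading right singular vector $p$ of $Z^TD$.

*Rule 2.* If $\beta^2\le\gamma$ and $\|D\|>1/32$, disclose $Up$ for a leading right singular vector $p$ of $D$.

Abort as soon as the number of disclosures reaches $\lfloor k/2\rfloor$, or $\Lambda>1/2$, or an answer has $a\|y\|>1/32$. Until then $\|D\|\le1/16$, and $I-Z^TZ$ is positive semidefinite with trace $\Lambda\le1/2$. So Lemma 4.1 is applicable.

A disclosure $v=Up$ replaces $Z$ by $(I-vv^T)Z$ and $D$ by $(I-vv^T)D(I-pp^T)$. It does not increase $\|D\|_F$, it increases $\Lambda$ by $\|Z^Tv\|^2$, and the new value of $\beta$ satisfies
$$\beta_+\le\|Z^TD(I-pp^T)\|_F+\|Z^Tv\|/16. \tag{4.3}$$
We estimate the conditional expected effect of each kind of event.

(a) Under Rule 1, the first term of (4.3) is at most $\beta/\sqrt2$, because $Z^TD$ has rank at most two. By (4.1), $E\|Z^Tv\|^2\le4\beta^2$. Hence $E\beta_+^2\le(1/\sqrt2+1/8)^2\beta^2\le3\beta^2/4$.

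(b) Under Rule 2, $\|D\|_F^2$ decreases by at least $2^{-10}$. Also $E\|Z^Tv\|^2\le4\gamma$, and $E\beta_+^2\le(\beta+\sqrt\gamma/8)^2\le\beta^2+\gamma$.

(c) A query is made only when $\beta^2\le\gamma$ and $\|D\|\le1/32$. Its answer adds $a(Uu'+s\Pi_{\mathcal Y}g)u'^T$ to $D$, where $u'=\Pi_{\mathcal X}u$. The expected increase of $\|D\|_F^2$ is at most
$$a/16+a^2(1+s^2k)\le33a.$$
By (4.1), the expected increase of $\beta^2$ is at most
$$4a\gamma+a^2(4\gamma+2s^2)\le8a\gamma.$$

Let $N_1,N_2$ count the applications of the two rules. The total number of events is bounded, and $\|D\|_F^2$ and $\beta^2$ start at zero and stay nonnegative. Summing (a)–(c) therefore gives
$$2^{-10}EN_2\le33aN,\qquad\frac\gamma4EN_1\le\frac14E\sum_{\text{Rule 1}}\beta^2\le\gamma EN_2+8a\gamma N.$$
Consequently $E(N_1+N_2)=O(c_0k)$, and at the end
$$E\Lambda\le4E\sum_{\text{Rule 1}}\beta^2+4\gamma EN_2=O(c_0).$$
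By Markov's inequality, each of the first two reasons for aborting has probability $O(c_0)$.

The third reason requires $\|g\|^2>k/(2^{17}a)$. Since $Ee^{\|g\|^2/4}=2^{k/2}$, this has probability at most $e^{-k/(2^{20}a)}\le2^{20}a/k$ per answer, and $O(c_0)$ in total. For small $c_0$, the probability of aborting is thus at most $1/100$.

If $a>2^{-19}$ or $s=0$, then $N=O(c_0k)$. In this case we instead disclose the direction $\Pi_{\mathcal X}u$, when it is nonzero, before each answer. The conditional law stays Haar, so $D=0$ and $\beta=0$. There are fewer than $\lfloor k/2\rfloor$ disclosures, and we abort only if $\Lambda>1/2$. By (4.1), $E\Lambda\le2\gamma N=O(c_0)$, so the same conclusion holds.

Finally, a guess $v$ within $1/4$ of $U^Te_1$ satisfies $\|\Pi_{\mathcal X}v-U^T\Pi_{\mathcal Y}e_1\|\le1/4$. If the run has not been aborted, (4.2) bounds the conditional probability of this by $e^{-k/256}$. Summing over the guesses proves the lemma. □

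The next theorem shows that the nuclear norm in (2.5) is needed for every covariance.

**Theorem 4.1** *Let $n\ge2500$, $r>0$ and $0<\epsilon\le r/4$, and let $\Sigma$ be any positive semidefinite matrix. Consider the problems with noise $N(0,\Sigma)$ that satisfy Assumption A with $\ell=r$, $\nu=\operatorname{tr}\Sigma^{1/2}$ and $\sigma^2=\operatorname{tr}\Sigma$. Every method that solves them needs*
$$\Omega\Big(n+\frac{\nu^2}{r^2\log^2n}+\frac{\sigma^2}{\epsilon^2}\Big)$$
*observations. This remains true if $F$ is required to be smooth and injective, with a nonsingular Jacobian everywhere and a bounded initial level set.*

**Proof** By scaling and rotation, let $r=1$ and $\Sigma=\operatorname{diag}(s_1^2,\ldots,s_n^2)$ with $s_1\ge\cdots\ge s_n\ge0$. Fix a smooth radial diffeomorphism $\psi$ from $R^n$ onto the open ball of radius 4 that is the identity for $\|x\|\le3$. Let $x_0=0$ and
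$$F(x)=A(\psi(x)-x^*),\qquad A^TA=I,\quad\|x^*\|\le1.$$
These mappings have all the required properties, with $x(t)=tx^*$ and $P_t=A^T$.

First suppose $\sigma>0$, and take $A=I$ and $x_i^*=\pm4\epsilon s_i/\sigma$ with independent random signs. Then $N$ observations amount to $N$ samples from $N(x^*,\Sigma)$. If $N\epsilon^2/\sigma^2$ is below a small constant, the output has the wrong sign in each nonzero coordinate of $x^*$ with probability at least $0.49$.

Give coordinate $i$ the weight $s_i^2/\sigma^2$. The total weight of the wrong signs is at most 1, and it is at most $1/16$ on success. The success probability $p$ thus satisfies $0.49\le p/16+1-p$, so $p<2/3$. This standard argument gives $N=\Omega(\sigma^2/\epsilon^2)$.

Next let $2500\le k\le n$. Take $A=\operatorname{diag}(U,I)$ with $U$ Haar distributed on $SO(k)$, and $x^*=A^Te_1$. Then $F(x)=A\psi(x)-e_1$. An observation can be simulated from one answer in Lemma 4.2 with $s=s_k/4$. We submit the first $k$ coordinates of $\psi(x)/4$, multiply the answer by 4, and add the known terms and the missing independent noise. The lemma with $Q=1$ gives $N=\Omega(k+k^2s_k^2)$.

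In particular $N=\Omega(n)$. For $k<2500$, the bound $N=\Omega(k^2s_k^2)$ follows from the first part. Since $\nu=\sum_ks_k\le(1+\ln n)\max_kks_k$, the theorem follows. □

Along a long path this cost must be paid repeatedly.

**Theorem 4.2** *There are absolute constants $n_0,C_2$ with the following property. Let $n\ge n_0$, $\ell\ge C_2r\log n$, $\nu/\sqrt n\le\sigma\le\nu$ and $0<\epsilon\le r/4$. Every method that solves all problems satisfying Assumption A with these parameters needs*
$$\Omega\Big(\min\Big\{\frac\ell{r\log n}\Big(n+\frac{\nu^2}{r^2\log^2n}\Big),\ e^{n/300}\Big\}+\frac{\sigma^2}{\epsilon^2}\Big)$$
*observations, even if the noise is Gaussian with a known constant covariance.*

**Proof** The last term follows from Theorem 4.1 with $\Sigma=\sigma^2e_1e_1^T$. For the first term, scale so that $r=1/10$, and put $k=n-1$.

*Construction.* If $V\in SO(k)$ has eigenvalues $e^{i\varphi_l}$ and $0\le\lambda\le1$, the singular values of $(1-\lambda)I+\lambda V$ are
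$$|1-\lambda+\lambda e^{i\varphi_l}|\ge\max\{g_l,|1-2\lambda|\},\qquad g_l=|\cos(\varphi_l/2)|. \tag{4.4}$$
Call $V$ good if
$$\min_lg_l\ge\frac1{20k},\qquad\sum_l\frac1{g_l}\le4(1+2k\ln(20k)).$$
We have $\cos(\varphi/2)\ge(\pi-\varphi)/\pi$ on $[0,\pi]$. By (F2), a Haar matrix has an eigenangle within $\pi/(20k)$ of $\pi$ with probability at most $1/10$. The expected sum of $1/g_l$ over the other eigenvalues is at most $1+2k\ln(20k)$. Hence it is good with probability at least $1/2$.

Let $V_1,\ldots,V_J$ be independent Haar matrices conditioned to be good. Put $A_0=I$, $w_0=0$, and
$$A_j=A_{j-1}V_j,\qquad w_j=w_{j-1}+8V_j^Te_1.$$
We define continuous curves $A(\tau)$ and $w(\tau)$ on an interval $[0,\bar\tau]$ made of $J$ stages. Stage $j$ has two parts.

- In the first part, $w(\tau)=w_{j-1}$ and $A(\tau)=A_{j-1}((1-\lambda)I+\lambda V_j)$. Here $\lambda$ runs from 0 to 1 at speed $\max\{|1-2\lambda|,1/(20k)\}/800$.
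- In the second part, $A(\tau)=A_j$ and $w(\tau)=w_{j-1}+hV_j^Te_1$. Here $h$ runs from 0 to 8 at speed $1/800$.

Each stage has length $800(9+\ln(20k))$. We can therefore choose $J=\Omega(\ell/(r\log n))$ with $2\bar\tau\le\ell$. By (4.4), almost everywhere
$$\|A(\tau)^{-1}\dot A(\tau)\|\le1/400,\qquad\|\dot w(\tau)\|\le1/800. \tag{4.5}$$

Call $\tau$ early in stage $j$ if it belongs to the first part, or to the second part with $h\le1$. Let $\mathcal B(\tau)$ be the closed ball of radius 2 about $w_{j-1}$ for early $\tau$, and the closed ball of radius $1/4$ about $w(\tau)$ otherwise. Extend $A$, $w$ and $\mathcal B$ constantly outside $[0,\bar\tau]$. For $x=(\tau,p)\in R\times R^k$, define
$$F(x)=\begin{cases}(\tau-\bar\tau,\ A(\tau)(p-w(\tau))),&p\in\mathcal B(\tau),\\(\tau-\bar\tau,\ e_1),&p\notin\mathcal B(\tau).\end{cases}$$
Its only zero is $(\bar\tau,w_J)$.

*Verification of Assumption A.* Condition (i) holds with $x_0=0$ and $x(t)=(t\bar\tau,w(t\bar\tau))$. Put $\tau_0=t\bar\tau$ and $P_t=\operatorname{diag}(1,A(\tau_0)^{-1})$. If $\|x-x(t)\|\le1/5$, then $\|p-w(\tau)\|\le1/4$, so $p\in\mathcal B(\tau)$. By (4.5) and Gronwall's inequality, $\|A(\tau_0)^{-1}A(\tau)-I\|\le|\tau-\tau_0|/200$. The left-hand side of (2.4) is thus
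$$\|(A(\tau_0)^{-1}A(\tau)-I)(p-w(\tau))-(w(\tau)-w(\tau_0))\|\le|\tau-\tau_0|/400.$$
This proves (ii). Since the $V_j$ are good, $\|P_t\|_*=O(n\log n)$, and $P_1$ is orthogonal. By (2.5), condition (iii) holds for noise $N(0,s^2I)$ with $s$ a small constant multiple of $\nu/(n\log n)$.

*Reduction to Lemma 4.2.* Let a method have budget $N\le e^{n/300}$, and put $\bar N=c_0(k+s^2k^2/4)$. Fix $j$ and condition on all $V_i$ with $i\ne j$. We simulate the method as follows, treating a value of $\tau$ outside $[0,\bar\tau]$ like the nearer endpoint.

- An observation in a stage before $j$ does not involve $V_j$.
- For early $\tau$ in stage $j$, the ball $\mathcal B(\tau)$ is known. Inside it, the second component of $F$ is a known vector plus $2A_{j-1}V_ju$, for a known $u$ with $\|u\|\le1$. One answer in Lemma 4.2, with noise level $s/2$, simulates this observation.
- For every later $\tau$, the ball $\mathcal B(\tau)$ has center $f+hV_j^Te_1$ and radius at most $h/4$, with known $f$ and $h\in(1,8]$. We record the guess $(p-f)/h$ and answer as though $p\notin\mathcal B(\tau)$.

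The simulation is exact until a guess is within $1/4$ of $V_j^Te_1$. A successful final output also yields such a guess, because $w_J-8V_j^Te_1$ is known. We stop the simulation if it would need more than $\bar N$ answers. Conditioning $V_j$ to be good at most doubles a probability, so Lemma 4.2 gives, for large $n$,
$$\Pr(\text{success, with at most }\bar N\text{ observations in stage }j)\le2\Big(\frac1{100}+(N+1)e^{-k/256}\Big)\le\frac1{25}.$$
If $N\le J\bar N/2$, at least half of the stages receive at most $\bar N$ observations. Summing over $j$ then bounds the success probability by $2/25$. Hence a method that solves the class has $N>\min\{J\bar N/2,\ e^{n/300}\}$. □

## 5. Final Remark

Broyden's update yields a globally convergent method for noisy equations under the regularity assumptions used in [11] for exact ones. Up to logarithmic factors, and in the parameter ranges of Section 4, its sample complexity cannot be improved under Assumption A. The nuclear norm of $F'(x)^{-1}\Sigma^{1/2}$ governs the cost of reaching the solution, and the Frobenius norm governs the cost of refining it.

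Several limitations remain. The absolute constants in our proofs are large, and we make no claim about practical performance. The mappings in Theorem 4.2 are regular only near the Newton path and are discontinuous elsewhere. We have therefore not shown that the factor $\ell/r$ is necessary for globally regular mappings. We also do not know whether the term $\nu^2/\epsilon^2$ in Theorem 3.1 is optimal.
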